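# A SHORT PROOF OF THE EXISTENCE THEOREM FOR THE FIXED CHARGE PROBLEM

Claude

*Autonomous unpublished manuscript*

### SUMMARY

Hirsch and Dantzig proved that a feasible fixed charge problem, with non-negative charges and with cost bounded below, attains its minimum at an extreme point. This paper gives a short, self-contained proof. Activities are deleted for as long as the infimum of the cost is unchanged, and it is shown that exactly one feasible point then remains. That point is both optimal and extreme. No assumption of non-degeneracy or of a bounded feasible set is made, and the proof also covers non-negative charges on groups of activities.

## STATEMENT OF PROBLEM

In planning production or transport one often pays a set-up cost for each activity used, in addition to a cost proportional to its level. To describe this, let $Q, P_1,\dots,P_n$ be vectors in $\mathbb R^m$. Write $L$ for the affine set of all real solutions $x=(x_1,\dots,x_n)$ of

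$$\sum_{i=1}^n x_iP_i=Q, \tag{1}$$

and $X$ for the set of *feasible* points, those points of $L$ which lie in the orthant

$$x_i\ge 0,\qquad i=1,\dots,n. \tag{2}$$

Put $\delta(0)=0$ and $\delta(u)=1$ for $u>0$. The fixed charge problem asks for the minimum over $X$ of

$$\phi(x)=\sum_{i=1}^n\bigl(a_ix_i+\beta_i\,\delta(x_i)\bigr), \tag{3}$$

where the $a_i$ are arbitrary real numbers and the $\beta_i$ are the charges. Our hypotheses are

$$X\neq\emptyset,\qquad \beta_i\ge 0\ \text{ for all } i,\qquad \mu=\inf_{x\in X}\phi(x)>-\infty. \tag{4}$$

The existence theorem of Hirsch and Dantzig [Ref. 1, Theorem 2] states that, under (4), the value $\mu$ is attained at an extreme point of $X$. Attainment is part of the conclusion. With zero charges this is the existence theorem of linear programming [Ref. 2 and 3], which we do not assume.

Only two elementary facts are used.

**(A)** *A convex set which meets the orthant, but not its boundary, lies in the orthant.* Indeed, a segment joining a point of the orthant to a point outside it meets the boundary.

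**(B)** *An affine function $f$ which is bounded below on an affine set is constant there.* Indeed, if $f(y)<f(x)$, then $f(x+t(y-x))\to-\infty$ as $t\to\infty$.

## THE SPECIAL CASE OF INDISPENSABLE ACTIVITIES

Call the $i$-th activity *dispensable* if

$$\inf\{\phi(x): x\in X,\ x_i=0\}=\mu,$$

the infimum of the empty set being $+\infty$. Geometrically, if no activity is dispensable, the nearly optimal points avoid the boundary of the orthant. This can happen only in a trivial way.

**Theorem 1.** *Suppose that (4) holds and that no activity is dispensable. Then $L$ consists of a single point.*

**Proof.** Since there are finitely many activities, there is a real number $c>\mu$ such that $\phi\ge c$ at every feasible point having a zero component. Put

$$\ell(x)=\sum_{i=1}^n(a_ix_i+\beta_i),\qquad H=\{x\in L:\ \ell(x)<c\}.$$

On $X$ we have $\ell\ge\phi$, with equality where all components are positive.

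Some feasible point has $\phi<c$. Its components are all positive, so it lies in $H$. No point of $H$ is on the boundary of the orthant, for at such a point $\ell\ge\phi\ge c$. Since $H$ is convex, (A) gives

$$\emptyset\ne H\subseteq X. \tag{5}$$

Thus $\ell\ge\mu$ on $H$, while $\ell\ge c$ on the rest of $L$. By (B), $\ell$ is constant on $L$, and so $L=H\subseteq X$. Every coordinate is therefore non-negative on $L$, and by (B) it too is constant on $L$. ∎

## EXISTENCE THEOREM

**Theorem 2 (Hirsch and Dantzig).** *If (4) holds, there is an extreme point $\hat x$ of $X$ such that $\phi(\hat x)\le\phi(x)$ for all $x\in X$.*

**Proof.** If some activity is dispensable, delete it: fix its level at zero and drop the variable. The result is a problem of the same form with the same finite infimum $\mu$, so it again satisfies (4). Repeat until no remaining activity is dispensable. The last problem has exactly one feasible point, by Theorem 1 (or trivially, if no variables remain).

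In other words, exactly one point $\hat x\in X$ vanishes in all the deleted components. Its cost is the infimum of the last problem, namely $\mu$. If $\hat x$ is the midpoint of $y,z\in X$, then $y$ and $z$, being non-negative, also vanish in those components. Hence $y=z=\hat x$, and $\hat x$ is extreme. ∎

The equations of the last problem have only one real solution, so the surviving vectors $P_i$ are linearly independent. In particular, $\hat x$ has at most $m$ positive components. Together with Hirsch and Dantzig's counting argument, this also gives their result on equal charges [Ref. 1, Theorem 1] without an appeal to linear programming.

**Corollary.** *Suppose that (4) holds, that all the $\beta_i$ equal $\beta$, and that $Q$ is not in the span of fewer than $m$ of the $P_i$. Then $\phi_1(x)=\sum a_ix_i$ is minimized over $X$ at an extreme point with exactly $m$ positive components. Every minimizer of $\phi_1$ with exactly $m$ positive components also minimizes $\phi$.*

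**Proof.** Every feasible point has at least $m$ positive components. Since $\phi_1\ge\mu-n\beta$ on $X$, Theorem 2 and the remark after it apply to $\phi_1$ and give the first assertion. The second follows because $\phi\ge\phi_1+m\beta$ on $X$, with equality at points having exactly $m$ positive components. ∎

## MORE GENERAL FIXED CHARGES

Let $g$ be a real function on the subsets of $\{1,\dots,n\}$ such that $g(S)\le g(T)$ whenever $S\subseteq T$, and put

$$\psi(x)=\sum_{i=1}^n a_ix_i+g\bigl(\{i:x_i>0\}\bigr). \tag{6}$$

*If $X$ is non-empty and $\psi$ is bounded below on $X$, then $\psi$ attains its minimum at an extreme point of $X$.*

To see this, replace $\phi$ by $\psi$ in the proofs of Theorems 1 and 2, and take

$$\ell(x)=\sum_{i=1}^n a_ix_i+g(\{1,\dots,n\}).$$

Again $\ell$ is affine and $\ell\ge\psi$ on $X$, with equality where all components are positive. Deleting an activity restricts $g$ to the subsets of the remaining indices, and so preserves the form (6). The proofs use no other property of the cost.

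In particular, let $G_1,\dots,G_p$ be any groups of activities, with charges $\beta_r\ge0$, and let $g(S)$ be the sum of the charges of the groups that meet $S$. Then

$$\psi(x)=\sum_{i=1}^n a_ix_i+\sum_{r=1}^p\beta_r\,\delta\Bigl(\sum_{i\in G_r}x_i\Bigr).$$

Disjoint groups of equal size give the generalized fixed charge problem of [Ref. 1].

## RELATION TO EARLIER PROOFS

There are two familiar quick deductions of Theorem 2. One observes that $\phi$ is concave on the orthant and quotes a general theorem on minimizing concave functions [Ref. 4; Ref. 5, §32]. The other holds the zero components of a feasible point at zero and quotes the existence theorem of linear programming. In both, the quoted theorem does the work of producing an optimal extreme point.

The shortest earlier self-contained argument known to us is the textbook proof for linear programs [Ref. 2, §4.2], which adapts directly to fixed charges. It is a compact form of the descent used in [Ref. 1] and in [Ref. 3, Lemma 4.4]. Its steps are as follows.

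1. Among the feasible points costing no more than a given one, choose one with the most zero components.
2. If it is not extreme, find a direction in which it can move both ways.
3. Orient that direction, using a separate rule when the linear cost is constant along it.
4. Exclude the possibility that the resulting ray stays feasible forever.
5. Move along the ray until another component vanishes, and compare costs.
6. Prove that there are finitely many extreme points, by relating them to independent sets of the $P_i$, and deduce that the infimum is attained.

In the present proof, deletion takes the place of step 1, and (A) that of step 5. Steps 2 to 4, with their case distinctions, give way to two applications of (B). Step 6 is not needed: the minimal object is a set of activities whose feasible set is a single point, and this gives attainment and extremality together. Nothing about extreme points is used beyond their definition.

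The ingredients have precedents. Proving attainment by induction on dimension goes back at least to Frank and Wolfe [Ref. 6]. The closest argument we know is that of Dury [Ref. 7, Theorem 1], for an affine function on a closed face of a locally finite hyperplane arrangement. It joins nearly optimal points to a point of the affine hull outside the face, and applies induction where the segments leave the face. This is the crossing principle behind (5). That theorem involves no charges, and concludes that the optimal set is a non-empty face.

What we have not found elsewhere is the argument of Theorem 1 as a whole, in which the affine majorant $\ell$ absorbs the charges and the second use of (B) reduces the entire solution set of (1) to a point.
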